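\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,times,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ba}{\bm a}\newcommand{\bc}{\bm c}\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}\newcommand{\bn}{\bm n}\newcommand{\bo}{\bm o}
\newcommand{\bp}{\bm p}\newcommand{\bq}{\bm q}\newcommand{\br}{\bm r}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bG}{\bm G}\newcommand{\bmu}{\bm\mu}\newcommand{\bth}{\bm\theta}
\newcommand{\cL}{\mathcal L}\newcommand{\cE}{\mathcal E}\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\bm{\mathcal A}}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}\newcommand{\smin}{\sigma_{\min}}
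\newcommand{\poly}{\mathrm{poly}}
\allowdisplaybreaks

\title{On the Width at Which Stochastic Gradient Descent Converges in Expectation for Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Tan proved that stochastic gradient descent (SGD) trains polynomially wide two-layer Kolmogorov--Arnold Networks (KANs) at a linear rate. Their bound, like its counterparts for other wide networks, controls the expected loss only on a good event for the mini-batches. We show that removing this event costs exponential width. For every large sample size $N$ and every width $N^{C}\le m\le e^{cN}$, we construct an instance of their setting on which gradient descent converges, but SGD is trapped forever at loss at least $1/2$ with positive probability. This happens from a typical initialization, for every batch size up to $N/4$ and every non-summable schedule of step sizes at most $1/10$. In particular, the expected loss does not tend to zero. The instance is well conditioned, and on all such instances width $e^{O(N)}$ does give linear convergence of the unrestricted expected loss. The critical width is therefore $e^{\Theta(N)}$. Below it, the worst-case failure probability at step size $\eta$ is $\exp(-m^{\Theta(1)}/\eta)$. The upper bounds extend to physics-informed KANs.
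\end{abstract}

\section{Introduction}
Kolmogorov--Arnold Networks (KANs) are modeled on the superposition formula
\[
f(\bx)=\sum_{q}\Phi_q\Big(\sum_{p=1}^n\phi_{p,q}(x_p)\Big),
\]
which represents any continuous function on a cube with $2n+1$ outer terms~\cite{kolmogorov}. Liu et al.~\cite{kan} expanded the univariate functions in a basis and let the width grow. The resulting networks are routinely trained to a very small loss by gradient descent (GD) and stochastic gradient descent (SGD).

Gao and Tan~\cite{gaotan} explained this through the neural tangent kernel (NTK)~\cite{jacot,du}. Let $\smin$ be the least eigenvalue of the expected Gram matrix. For a typical initialization, their Theorem~2 gives an event $\cE$ for the mini-batches such that the training loss satisfies
\begin{equation}\label{eq_gt}
\mathbb P(\cE)\ge1-\tilde\delta,\qquad \E[\cL(t)\bm 1_{\cE}]\le(1-\eta\smin)^t\cL(0).
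\end{equation}
The required width is $\tilde\delta^{-6}$ times a polynomial in the other parameters, and they leave the sharpness of their width bounds open. Guarantees restricted to a good event also appear for general over-parameterized models~\cite{oymak,aiming}, for physics-informed networks~\cite{jinwu}, and recently for Adam~\cite{gaoadam}. Later work on KANs obtains much smaller widths under an NTK separability condition, for a finite training horizon~\cite{wang,minibatch}.

\mbox{Inequality}~\eqref{eq_gt} does not imply that $\E\cL(t)\to0$. It is tempting to regard $\cE$ as an artifact of the proof. The noise of SGD vanishes at interpolation, and in the linearized model no sequence of batches increases the distance to the solution. This leads to our question: \textit{How wide must a KAN be before the event $\cE$ can be dropped?}

The closest results concern the linearized model, which is a Kaczmarz iteration. G\"unt\"urk and Thao~\cite{gunturk} proved that its path has bounded length in any order. The preprint~\cite{ste} uses a bound of this kind to treat straight-through SGD under adversarial orders at a width exponential in $N$. It also shows that the path can be exponentially long for well-conditioned hyperplanes (Theorem~6 there), and that polynomial width suffices for random batches outside an exponentially unlikely event (Theorem~7). A long path obstructs this method of proof. It does not show that training fails, since the linear iteration converges as soon as the batches become random again. Harmful data orders have also been found experimentally~\cite{shumailov}.

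We prove that the failure is real and irreversible, and we locate the width at which it disappears.

\noindent(i) For $N^C\le m\le e^{cN}$, we construct a training set and a finite sequence of batches after which $\cL(t)\ge1/2$ forever, whatever batches follow. Thus SGD converges to zero loss neither almost surely nor in expectation. Smaller or decaying step sizes do not help (Theorem~\ref{thm_lower}). This is our main result.

\noindent(ii) We show that the lower bound has the right order. The critical width is $e^{\Theta(N)}$, and below it the worst-case failure probability is $\exp(-m^{\Theta(1)}/\eta)$. In that range $\tilde\delta^{-6}$ can be replaced by a power of $\eta\log(1/\tilde\delta)$, but by nothing that grows more slowly than every such power (Theorem~\ref{thm_upper} and Corollary~\ref{cor}).

\noindent(iii) We carry the upper bound over to physics-informed KANs (Theorem~\ref{thm_pde}).

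\section{Preliminaries}
This section fixes the notation and recalls the setting of~\cite{gaotan}.

\subsection{Notation}
Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $x_+=\max\{x,0\}$. The symbol $\Delta$ means the final minus the initial value over the step or procedure under discussion.

\subsection{Kolmogorov--Arnold Networks}
Given basis functions $b_1,\dots,b_{n_d}$ and a transformation $\phi$, the two-layer KAN of width $m$ is
\[
f(\bx;\bth)=\frac1{\sqrt m}\sum_{q=1}^m\sum_{k=1}^{n_d}c_{q,k}\,b_k\Big(\phi\Big(\sum_{p=1}^n\sum_{k'=1}^{n_d}a_{p,q,k'}\,b_{k'}(x_p)\Big)\Big).
\]
All entries of $\bth=(\ba,\bc)$ are trained, starting from independent $\mathcal N(0,1)$ values.

\subsection{Problem Formulation}
For samples $(\bx_i,y_i)$, $i\in[N]$, let $r_i=f(\bx_i;\bth)-y_i$ and $\cL=\frac1N\sum_ir_i^2$. SGD is the iteration
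\begin{equation}\label{eq_sgd}
\bth(t+1)=\bth(t)-\frac{2\eta_t}{b}\sum_{i\in\cI_t}r_i\nabla r_i,
\end{equation}
where the $\cI_t$ are independent uniform $b$-element subsets of $[N]$. Expectations of the loss are taken over the batches, with the initialization fixed. The Gram matrix has entries $G_{ij}=\frac1N\nabla r_i\cdot\nabla r_j$, and $\bG^\infty$ is its mean at initialization. We use the assumptions of~\cite{gaotan}, with the boundedness of the data made explicit.

\begin{assumption}\label{as1}
$\smin:=\lambda_{\min}(\bG^\infty)>0$.
\end{assumption}
\begin{assumption}\label{as2}
The function $\phi$ and its first two derivatives are bounded by a fixed constant. So are the $b_k$ and their first two derivatives, on an interval that contains the range of $\phi$ and all input coordinates. Also $|y_i|\le1$.
\end{assumption}

We measure conditioning by
\[
\kappa=\Big(\prod_{i=1}^NG^\infty_{ii}\,\big[(\bG^\infty)^{-1}\big]_{ii}\Big)^{1/N}.
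\]
The $i$-th factor is the inverse squared sine of the angle between the $i$-th tangent feature and the span of the others. Hence $\kappa$ lies between $1$ and the condition number of $\bG^\infty$. We also put $g_{\max}=N\max_iG_{ii}^\infty$.

\section{Lower Bound for SGD}\label{sec_lower}
We describe the instance, state five lemmas, and then assemble them. The proofs are in Appendix~\ref{app_lower}.

Half of the samples, the \emph{controls}, are so small that the network is affine on them. A suitable order of the controls makes their residuals rotate $m^3$ times with almost no decay. Each rotation translates the inner coefficients of all neurons slightly in the same direction. Eventually the other samples, the \emph{targets}, lie outside the support of $\phi$ in every neuron.

\paragraph{Constants.} We fix a small $\eps>0$, and then a large integer $K\ge\eps^{-1000}$. Next we fix a small $c$ and a large $C$, and take $N$ large and $N^C\le m\le e^{cN}$. Constants in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ depend on $\eps$ but not on $K$. The notation $o(\cdot)$ refers to $N\to\infty$ with $\eps,K$ fixed, uniformly in everything else. The symbol $\poly$ stands for $N^{O(1)}$. It is used finitely many times, so we may assume $\poly\le m^{1/1000}$. Set
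\[
\lambda=\eps^2,\qquad\gamma=\sqrt{\eps/K},\qquad\tau=N^{-2},\qquad L=\Big\lfloor\frac{\log m}{100\log(1/\eps)}\Big\rfloor .
\]

\paragraph{A cascade of hyperplanes.} The coordinates of a vector $\bv$ are divided into levels $0,\dots,L$. Level $0$ is one coordinate, with unit vector $\bo_0$. Level $k\in[L]$ is a block $(\bu,\bz)\in\R^3\times\R^{2K}$, and $\bo_k$ is the unit vector of its coordinate $u_1$. Put $\bo_{L+1}=\bm0$, and let $\bo'$ be the unit vector of the coordinate $u_2$ of level $1$.

Each level has as many \emph{switches} as coordinates, and each switch $j$ has a vector $\bp_j$. For level $0$ it is $\bp_0=\bo_0-\lambda\bo_1$. Level $k\in[L]$ has three \emph{axis switches} $j=1,2,3$, with $\bn_j=\be_j\in\R^3$. It also has two \emph{banks}, numbered $i=2,3$. Bank $i$ consists of $K$ switches with
\[
\bn_j=-\sin\vartheta_j\,\be_1+\cos\vartheta_j\,\be_i,\qquad\vartheta_j\in\tfrac{2\pi}K[K].
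\]
Each bank switch owns one coordinate $z_j$ of $\bz$, and we set $z_j=0$ for axis switches. The vector $\bp_j$ is defined by
\[
\bp_j\cdot\bv=\ell_j-\lambda\,\bo_{k+1}\cdot\bv,\qquad\ell_j:=\bn_j\cdot\bu+\gamma z_j .
\]
We add \emph{padding} coordinates to reach dimension $d=\lfloor N/2\rfloor-1$, and denote their unit vectors by $\bp_j$ as well. There are at least $N/4$ of them, because $c$ is small.

\paragraph{The instance.} Fix a smooth $\psi$ with $\psi(z)=z$ for $|z|\le1$ and $\psi(z)=0$ for $|z|\ge2$. This is a smooth version of the transformation that~\cite{gaotan} associates with the original KAN. Take
\[
n_d=1,\qquad b_1(z)=z,\qquad\phi(z)=\psi(z+\beta),\qquad\beta\in[\tau,1/2].
\]
The input space is $\R^d\times\R^{\lceil N/2\rceil}$, and $\be_i^*$ are the unit vectors of the second factor. The $d+1$ controls have label $0$. They are the \emph{anchor} $\bx_\circ=(\beta/m)\bo_1$ and the points $\bx_j=\bx_\circ+\tau\bp_j$. The $\lceil N/2\rceil$ targets $\bo'+\be_i^*$ have label $1$. Assumption~\ref{as2} clearly holds.

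\begin{lemma}\label{lem_kernel}
The instance has $\smin\ge cN^{-6}$ and $g_{\max}\le C$. If $\beta=\tau$, then $\kappa\le C$.
\end{lemma}

We first study the cascade in a game that does not involve the network. Given $\rho_1\in[N^{-2},N]$ and $\omega\in[N^{-6},N^{-4}]$, define
\[
h_k=2\pi\rho_k/K,\qquad\rho_{k+1}=\eps^{-7}h_k,\qquad\Theta=100\,\omega h_L,\qquad\xi=m^{-1/4}\omega h_L .
\]
For a set $S$ of switches, $\Pi_S$ is the orthogonal projection onto $\{\bp_i:i\in S\}^\perp$. A \emph{chain} consists of the switch of level $0$ and at most one switch from each of the levels $1,\dots,L-1$. In a \emph{move}, a player picks a chain $S$ and a switch $j$ of level $L$. The move is \emph{legal} if $|\bp_i\cdot\bv|\le\Theta$ for $i\in S$ and $|\bp_j\cdot\bv|\le6h_L$. An adversary then replaces $\bv$ by
\begin{equation}\label{eq_move}
\Pi_S\big(\bv-\omega'(\bp_j\cdot\bv)\bp_j\big)+\bm\epsilon,\qquad\omega'\in[\omega,6\omega],\quad\|\bm\epsilon\|\le\xi .
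\end{equation}
For level $k$, put $Z_j=z_j/(\gamma h_k)$ and $\Phi=\sum_j(|Z_j|-K)_+$. The level is \emph{parked} if
\[
u_1>0,\qquad|u_2|,|u_3|\le2\eps^2h_k,\qquad\Phi\le20K .
\]
It is \emph{ready} if, in addition, $\|\bu\|^2/\rho_k^2\in[0.9,1.1]$. The vector $\bv$ is ready if levels $1,\dots,L$ are ready and $\bv$ is within $\xi$ of $\bp_0^\perp$.

\begin{lemma}\label{lem_tour}
From a ready $\bv_0$, the player can force a sequence $\bv_0,\dots,\bv_M$ of legal moves, called a tour, with the following properties. Here $\bu$ refers to level $1$.
\begin{enumerate}
\item[(i)] $M\le(\omega\eps)^{-1}(\eps^{-2}K)^L$, $\;M\omega h_L\le m^{1/9}\rho_1$, and $h_L\le m^{-9}\rho_1$.
\item[(ii)] $\|\bv_t\|=O(\rho_1)$ throughout, and $\|\bv\|^2=\|\bu\|^2+O(\eps)\rho_1^2$ at both ends. The final vector is ready provided that $\|\bu\|^2/\rho_1^2\in[0.9,1.1]$.
\item[(iii)] The vector $\cA=\sum_{t<M}(\bo_1\cdot\bv_t)(\bv_{t+1}-\bv_t)$ satisfies $\bo'\cdot\cA\ge4\rho_1^2$ and $\|\cA\|=O_\eps(\rho_1^2)$.
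\end{enumerate}
\end{lemma}

Thus $\bv$ encloses an area of order $\rho_1^2$, although it only uses hyperplanes within distance $O(m^{-9}\rho_1)$. Level $k+1$ cancels the residual of a switch of level $k$ before that switch is used. It stores the energy that a plain projection would lose, and later returns it. Turning a vector by projecting it onto closely spaced lines is a classical device; see, e.g.,~\cite{kopecka}. The idea of switching only at a nearly zero residual is borrowed from stepwise charging in low-power circuits~\cite{svensson}.

We now return to the network. Let $\bm A\in\R^{m\times d}$ hold the inner coefficients of the first $d$ input coordinates, and put
\[
s=\frac{\bm1^\top\bc}{\sqrt m},\qquad\bv=\frac{\bm A^\top\bc}{\sqrt m},\qquad\bmu=\frac{\bm A^\top\bm1}m,\qquad D(t)=\sum_{t'<t}\eta_{t'}\sum_{i\in\cI_{t'}}r_i(t')^2 .
\]
Write $\hat\bv=(s,\bv)$ and, for a control, $\hat\bx_i=(\beta,\bx_i)\in\R^{1+d}$. While $\phi$ is affine on the controls, we have $r_i=\hat\bv\cdot\hat\bx_i$. For a batch $\cI$ of controls let $\hat\bw=(w_\circ,\bw)=-\frac{2\eta_t}b\sum_{i\in\cI}r_i\hat\bx_i$.

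Let $\bm B$ be the matrix $m^{-1/2}[\bm A,\bc]$ with its column means subtracted. Standard Gaussian estimates show that, with probability $1-O(1/N)$, the initialization is \emph{good}. By this we mean that the parameter vector of every neuron has norm $O(\sqrt N)$ and that
\[
\|\bm B^\top\bm B-\bm I\|\le m^{-0.45},\qquad\|\bmu\|\le N/\sqrt m,\qquad\|\hat\bv\|\le N,\qquad|\bo_0\cdot\bv|\ge1/N .
\]
From now on we fix a good initialization, a batch size $b\le N/4$, and step sizes $\eta_t\in(0,1/10]$ with $\sum_t\eta_t=\infty$.

\begin{lemma}\label{lem_net}
Suppose that only controls have been sampled, and that up to the present time
\begin{equation}\label{eq_region}
\|\hat\bv\|\le m^{1/100},\qquad\|\bmu\|\le N^{3/2},\qquad D\le m^{1/100}.
\end{equation}
Then every row of $\bm A$ is within $O(\sqrt N)$ of $\bmu$, all arguments of $\phi$ on controls are $o(1)$, and the next step on controls satisfies
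\begin{equation}\label{eq_dyn}
\Delta\bmu=\frac{s\bw}m,\qquad\Delta s=w_\circ+\bmu\cdot\bw,\qquad\Delta\bv=\bmu\,\Delta s+2\bw+O(m^{-2/5}\|\bw\|).
\end{equation}
Moreover, there is a quantity $E=s^2+(\frac12+o(1))\|\bv-s\bmu\|^2$ with $|\Delta E|=O(\Delta D)$ in every step.
\end{lemma}

The last statement is what allows us to follow the network for so long: errors in $E$ accumulate with the squares of the residuals that are used. It rests on the known balancedness invariant of linear networks~\cite{arora,duhulee}.

Set $\omega=\tau^2/(5b)$ and $\varsigma=m^{-3}K^{-L}$. A state is \emph{regular} if the hypothesis of Lemma~\ref{lem_net} holds and currently $\|\hat\bv\|\le N^2$, $\|\bmu\|\le N^{3/2}/2$ and $D\le m^{1/100}/2$. It is \emph{settled} if the anchor and the padding samples have residuals at most $\varsigma$ in absolute value. The padding coordinates of $\bv$ are then at most $2\varsigma/\tau$, and the game ignores them.

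\begin{lemma}\label{lem_sim}
Consider a regular settled state, a set $U$ of switches, and a switch $j\notin U$. Suppose that $|\bp_i\cdot\bv|\le\bar r$ for $i\in U\cup\{j\}$, where $m\varsigma\le\bar r\le N^3$. There is a sequence of batches of controls, with total step size at most $\poly$, that preserves~\eqref{eq_region} and ends in a settled state. Its outcome $\bv'$ satisfies $|\bp_i\cdot\bv'|\le2\varsigma/\tau$ for $i\in U$, and
\begin{align*}
\bv'&=\Pi_U\big(\bv-\omega'(\bp_j\cdot\bv)\bp_j\big)+O(m^{-1/3}\bar r)\quad\text{for some }\omega'\in[\omega,6\omega],\\
\Delta\bmu&=-\frac{\bo_1\cdot\bv}{2m^2}\big(\bv'-\bv+O(m^{-1/3}\bar r)\big)+O(\poly\cdot\bar r^2/m),\qquad\Delta D\le\poly\cdot\bar r^2 .
\end{align*}
The same holds with $j$ omitted and $\omega'=0$.
\end{lemma}

With $\bar r=6h_L$, this shows that SGD can carry out every legal move. The next lemma supplies a starting position.

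\begin{lemma}\label{lem_start}
After possibly replacing $\bc$ by $-\bc$, there is a sequence of batches of controls, with total step size at most $\poly$, that ends in a regular settled state with $\|\bmu\|=o(1)$ and $D\le\poly$. In this state $\bv$ is ready for some $\rho_1\in[N^{-2},N]$, and level $1$ has $\|\bu\|=(1+O(\eps))\rho_1$.
\end{lemma}

The sign is harmless. Since the controls have label $0$, steps on controls commute with $\bc\mapsto-\bc$.

\begin{theorem}\label{thm_lower}
There are constants $c,C>0$, depending only on $\psi$, such that the following holds for all large $N$, all $N^C\le m\le e^{cN}$ and all $\beta\in[N^{-2},1/2]$. On the instance above, with probability at least $1-C/N$ over the initialization, for every $b\le N/4$ and every sequence $\eta_t\in(0,1/10]$ with $\sum_t\eta_t=\infty$, there are batches $\cI_0,\dots,\cI_{t_*-1}$ such that
\[
\cL(t)\ge\tfrac12\qquad\text{for all }t\ge t_*\text{ and all choices of the later batches.}
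\]
In particular, $\liminf_{t\to\infty}\E\cL(t)>0$. For a constant step size $\eta$, SGD draws these batches with probability at least $\exp(-m^C/\eta)$.
\end{theorem}

\textbf{Proof Sketch.} After Lemma~\ref{lem_start} we perform about $m^2N/\rho_1^2$ tours, using Lemma~\ref{lem_sim}. Each tour adds at most $m^{-8}\rho_1^2$ to $D$. By Lemma~\ref{lem_net} the norm of $\bv$ is preserved, so the next tour can start. Each tour shifts $\bmu$ by about $-\cA/(2m^2)$, and finally $\bo'\cdot\bmu\le-N$. The output and its gradient then vanish on all targets. We finish by fitting the controls so accurately that no later batches can move the parameters by a distance of one. Appendix~\ref{app_thm_lower} gives the details.

The trapped network has the loss of the zero function or worse. Neither the data nor the initialization is at fault, since GD converges linearly on the same instance with high probability (take $b=N$ in Theorem~\ref{thm_upper}). The theorem also has limits. The training set depends on $m$, although not on the initialization, the batch size or the step sizes. The proof uses a transformation that is affine near the origin and vanishes far from it. The constants are very large, and the trap is very unlikely under random sampling, so the result restricts what can be proved and does not predict failures in practice.

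\section{Matching Convergence Analysis for SGD}\label{sec_upper}
We now show that Theorem~\ref{thm_lower} has the right order. The plan is to bound the path of the linearized iteration in every order, as in~\cite{gunturk,ste}, and we claim no novelty for it. We give a self-contained argument because we need a bound that is singly exponential in $N$, uniform in the step size, and expressed through $\kappa$. The proofs are in Appendix~\ref{app_upper}.

\begin{lemma}\label{lem_path}
Let $\bg_1,\dots,\bg_N$ be linearly independent. Let $\zeta_i$ be the sine of the angle between $\bg_i$ and the span of the others, and let $\Lambda=\prod_i(12/\zeta_i)$. On their span there is a seminorm $W\le\Lambda\|\cdot\|$ such that
\[
W\Big(\by-\sum_i\alpha_i(\bg_i\cdot\by)\bg_i\Big)\le W(\by)-\sum_i\alpha_i|\bg_i\cdot\by|\,\|\bg_i\|
\]
whenever $\alpha_i\ge0$ and $\sum_i\alpha_i\|\bg_i\|^2\le1$.
\end{lemma}

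The decrease of $W$ is proportional to the length of the step, so it survives a small nonlinearity.

\begin{lemma}\label{lem_stable}
Let the Gram matrix of $\bg_i=\nabla r_i(\bth_0)$ have least eigenvalue $\sigma_0>0$, and let $R\ge4\Lambda\|\br(\bth_0)\|/\sqrt{\sigma_0}$. Suppose that $\|\nabla r_i-\bg_i\|\le\sqrt{\sigma_0/N}/(6\Lambda)$ for all $i$ on the closed ball of radius $R$ around $\bth_0$. Then no sequence of steps $\bth\mapsto\bth-\sum_i\alpha_ir_i\nabla r_i$ from $\bth_0$, each with its own weights as in Lemma~\ref{lem_path}, leaves this ball.
\end{lemma}

Put $Q=2Nnn_d(1+\smin^{-1})\log(3m/\delta)$, and for $\tilde\delta\in[0,1)$ put
\[
P=\min\big\{(200\kappa)^{N/2},\;1+\eta\log(1/\tilde\delta)\big\}.
\]

\begin{theorem}\label{thm_upper}
Under Assumptions~\ref{as1} and~\ref{as2}, there is a constant $C'$, depending only on the bound in Assumption~\ref{as2}, with the following property. Let $\delta\in(0,1)$, $b\in[N]$, $\eta_t=\eta\le\min\{1,1/(4g_{\max})\}$ and $m\ge Q^{C'}P^6$. With probability at least $1-\delta$ over the initialization, there is an event $\cE$ with $\mathbb P(\cE)\ge1-\tilde\delta$ such that
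\begin{equation}\label{eq_rate}
\E[\cL(t)\bm1_\cE]\le\frac{2g_{\max}}{\smin}(1-\eta\smin)^t\cL(0)\qquad\text{for all }t .
\end{equation}
For $\tilde\delta=0$, the indicator can be omitted.
\end{theorem}

The right side of~\eqref{eq_rate} is summable, so $\cL(t)\to0$ almost surely on $\cE$. Taking $\tilde\delta=0$ and then $\tilde\delta=\exp(-m^{1/12}/\eta)$, and comparing with Lemma~\ref{lem_kernel} and Theorem~\ref{thm_lower}, gives the following.

\begin{corollary}\label{cor}
Fix a sufficiently large $C_0$. Consider all instances that satisfy Assumption~\ref{as2} with bound $C_0$ and have $\kappa,g_{\max}\le C_0$ and $n,n_d,\smin^{-1}\le N^{C_0}$. Let $b\le N/4$ and $\eta\le1/(4C_0)$. There are $c_1,C_1>0$ such that, for large $N$, the following statements hold with probability at least $1-C_1/N$ over the initialization.
\begin{enumerate}
\item[(i)] If $m\ge e^{C_1N}$, then $\E\cL(t)\to0$ at a linear rate on each instance.
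\item[(ii)] If $N^{C_1}\le m\le e^{c_1N}$, then $\mathbb P(\cL(t)\not\to0)$ is at most $\exp(-m^{1/12}/\eta)$ on each instance. On some instance it is at least $\exp(-m^{C_1}/\eta)$, and $\E\cL(t)\not\to0$.
\end{enumerate}
\end{corollary}

The hard instance here uses $\beta=N^{-2}$. For the fixed architecture $\beta=1/2$ we only know that $\kappa\le\poly$, and the two thresholds become $e^{cN}$ and $e^{O(N\log N)}$.

\section{Physics-Informed KANs}\label{sec_pde}
Let $\mathcal D$ be a linear differential operator of order two with bounded coefficients. As in~\cite{gaotan}, take $N_1$ interior and $N_2$ boundary points, and sample $b_1$ and $b_2$ of them in each step, with $b_1/N_1=b_2/N_2$. Put $N=N_1+N_2$ and $b=b_1+b_2$. Define
\[
r_i=\sqrt{N/N_1}\,\big(\mathcal Df(\bx_i)-y_i\big)\quad\text{or}\quad r_i=\sqrt{N/N_2}\,\big(f(\bx_i)-y_i\big)
\]
at interior and boundary points, respectively. The physics-informed loss is then $\frac1N\sum_ir_i^2$, and SGD has the form~\eqref{eq_sgd}. We define $\bG^\infty$ and the quantities derived from it using these residuals.

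\begin{theorem}\label{thm_pde}
Suppose that Assumption~\ref{as1} holds, and that Assumption~\ref{as2} holds with four derivatives. Then Theorem~\ref{thm_upper} holds for physics-informed KANs with the condition $m\ge Q^{C'}P^{10}$, where $C'$ may also depend on the bound for the coefficients of $\mathcal D$.
\end{theorem}

The proof is in Appendix~\ref{app_pde}. We do not prove a lower bound for this setting.

\section{Conclusion and Future Works}
The good event in the convergence theorem for SGD on KANs is necessary at every width below $e^{cN}$. On well-conditioned data it is unnecessary above $e^{O(N)}$. Convergence with high probability and convergence in expectation are therefore separated by an exponential gap in width.

Three questions remain. The first is the exact power of $m$ in the failure probability. The second is what happens for analytic transformations such as $\tanh$, where saturated neurons keep a small gradient and the trap may only be temporary. The third is whether the expected loss of a physics-informed KAN, whose gradients grow faster in the parameters, can diverge at subexponential width.

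\appendix
\section{Proofs for Section~\ref{sec_lower}}\label{app_lower}

\subsection{Proof for Lemma~\ref{lem_kernel}}
In this proof $c'$ denotes positive constants that depend on $\eps$, $K$ and $\psi$. A vector $\bv$ can be recovered stably from the numbers $\bp_j\cdot\bv$. Indeed, the vectors $\bo_k-\lambda\bo_{k+1}$ give a bidiagonal system for the $\bo_k\cdot\bv$, whose inverse has norm at most $2$. The other switches then give $u_2,u_3$ and $\bz$ in each level. By transposition, $\|\sum_jt_j\bp_j\|^2\ge c'\sum_jt_j^2$.

Give the controls coefficients $t_\circ$ and $t_j$, with sum $\bar t$. Since $\|\bx_\circ\|=\beta/m$ and $t_\circ^2\le2\bar t^2+2N\sum_jt_j^2$,
\begin{equation}\label{eq_indep}
\Big\|\sum_{\text{controls}}t_i\hat\bx_i\Big\|^2=\beta^2\bar t^2+\Big\|\bar t\,\bx_\circ+\tau\sum_jt_j\bp_j\Big\|^2\ge c'\tau^2\Big(\frac{t_\circ^2}N+\sum_jt_j^2\Big).
\end{equation}

Let $\ba$ be a standard Gaussian vector and $F_i=\phi(\ba\cdot\bx_i)$. The derivatives in $\bc$ alone give $N\bm t^\top\bG^\infty\bm t\ge\|\sum_it_iF_i\|_{L^2}^2$. Condition on the first $d$ coordinates of $\ba$. The $F_i$ of the controls are then fixed. Those of the targets are independent, with expected conditional variance at least $c'$. They have a common conditional mean $\bar\phi(\ba\cdot\bo')$, where $\bar\phi$ is the Gaussian smoothing of $\phi$. Therefore
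\[
N\bm t^\top\bG^\infty\bm t\ge c'\sum_{\text{targets}}t_i^2+\Big\|\bar\phi(\ba\cdot\bo')\sum_{\text{targets}}t_i+\sum_{\text{controls}}t_iF_i\Big\|_{L^2}^2 .
\]
The function $\bar\phi$ is bounded and not constant, so its angle in $L^2$ to the affine functions is at least $c'$. By continuity these constants are uniform in $\beta\in[0,1/2]$. For a control, $F_i$ is within $e^{-N}$ in $L^2$ of the affine function $\beta+\ba\cdot\bx_i$. Together with~\eqref{eq_indep}, this gives
\[
N\bm t^\top\bG^\infty\bm t\ge c'\Big(\sum_{\text{targets}}t_i^2+\tau^2\sum_jt_j^2+\frac{\tau^2t_\circ^2}N\Big).
\]
Hence $\smin\ge c'N^{-6}$. Moreover, $NG^\infty_{ii}$ is at most $1/c'$ for targets and $O(\beta^2)$ for controls. If $\beta=\tau$, every factor in the definition of $\kappa^N$ is at most $1/c'$, except that of the anchor, which is at most $N/c'$. \qed

\subsection{Proof for Lemma~\ref{lem_tour}}
The player marks at most one switch in each of the levels $1,\dots,L-1$ as \emph{armed} or \emph{closed}. Before each move, every armed switch with $|\bp_j\cdot\bv|\le\Theta$ becomes closed. The chain consists of the closed switches and that of level $0$. A switch stays closed until the player \emph{releases} it. After a move every member of the chain has $|\bp_i\cdot\bv|\le2\xi$, so the chain is always legal.

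\paragraph{Step 1: a single move.} The Gram matrix of a chain is tridiagonal. Its diagonal lies in $[1,1+\lambda]$ and its other entries are at most $\lambda$ in absolute value. It is thus within $3\lambda$ of $\bm I$ in the $\ell^2$ and $\ell^\infty$ operator norms. Hence $\Pi_S\bv-\bv$ is a combination of the $\bp_i$, $i\in S$, with coefficients at most $2\Theta$. So a move has length $O(L\omega h_L)$. An armed switch $j$ is adjacent to at most two members of the chain, and therefore
\begin{equation}\label{eq_catch}
|\bp_j\cdot\Delta\bv|\le4\lambda\Theta+40\,\omega h_L+2\xi\le\Theta .
\end{equation}

Fix $k\in[L]$. Let $\Pi$ be the projection for the part of the chain in levels $<k$, and put
\[
\alpha=\|\Pi\bo_k\|^2,\qquad\chi=1/\alpha-1,\qquad\bm R_\alpha=\mathrm{diag}(\alpha,1,1).
\]
If the chain has no switch of level $k-1$, then $\chi=0$. Otherwise $1-\alpha$ is $\lambda^2$ times a diagonal entry of an inverse Gram matrix, so $\chi\in[\lambda^2/2,2\lambda^2]$. Enlarging the chain can only increase $\chi$.

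Let $j$ be the switch of level $k$ that takes part in the move, and define $\bq_j$ by $\bq_j\cdot\bv=\ell_j$. We claim that the restriction of $\Delta\bv$ to levels $\le k$ is
\begin{equation}\label{eq_one}
(\Delta\bv)^{\le k}=g\,\Pi\bq_j+\bm\epsilon',\qquad\|\bm\epsilon'\|\le3\xi+2\nu\Theta .
\end{equation}
Here $\nu$ counts the newly closed switches of levels $<k$, and $g\in\R$, with $g=0$ if there is no such $j$. Indeed, by~\eqref{eq_move}, $\Delta\bv$ is within $\xi$ of a combination of the participating vectors. Let $g$ be the coefficient of $\bp_j$. Switches of levels $>k$ vanish on levels $\le k$, so $\Pi(\Delta\bv)^{\le k}$ is within $\xi$ of $g\Pi\bq_j$. Also $\|(\bm I-\Pi)\bv\|$ is at most $\xi+2\nu\Theta$ before the move and at most $\xi$ after it. This proves~\eqref{eq_one}.

The projection $\Pi$ fixes all directions of level $k$ orthogonal to $\bo_k$. So the level-$k$ block of $\Pi\bq_j$ is $(\bm R_\alpha\bn_j,\gamma\bm\iota_j)$, where $\bm\iota_j$ is the unit vector of $z_j$, or zero for an axis switch.

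\paragraph{Step 2: the induction hypothesis.} We drop the index $k$ from $\rho_k$ and $h_k$. Level $k$ is \emph{safe} if $\rho/2\le\|\bu\|\le2\rho$ and $\Phi\le40K$. Since $\gamma z_j=\eps hZ_j/K$, a safe level has
\begin{equation}\label{eq_safe}
\gamma|z_j|\le41\eps h,\qquad\|\bz\|\le\gamma h\big(K\sqrt{2K}+40K\big)=O(\sqrt\eps\,\rho).
\end{equation}
By downward induction on $k$ we construct a procedure, the \emph{call} of a switch $j$ of level $k$. It requires that level $k$ is safe, that $\ell:=\ell_j$ satisfies $|\ell|\le5h$, and that
\begin{equation}\label{eq_idle}
\text{all levels $>k$ are ready, and no switch of a level $\ge k$ is marked.}
\end{equation}
Levels $<k$ may be in any state and may carry marks. The call neither arms nor releases their switches, although armed ones may close. It makes at most
\[
M_k=(\omega\eps)^{-1}(\eps^{-2}K)^{L-k}
\]
moves, all legal, restores~\eqref{eq_idle}, and has the following properties.
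\begin{enumerate}
\item[(a)] $\|\Delta\bu+\ell\bn_j\|\le\eps^2h$ and $\|\Delta\bm Z+(\ell/h)\bm\iota_j\|_1\le\eps^2$.
\item[(b)] During the call, level $k$ stays within $6h$ of its initial value, and $\bv$ stays within $O_\eps(kh)$ of its initial value.
\item[(c)] $\Delta\|\bu\|^2=-\chi_0\,\Delta(u_1^2)+O_\eps\big(h^2+\rho h(\chi_1-\chi_0)\big)$, where $\chi_0\le\chi_1$ are the values of $\chi$ in the first and last moves.
\end{enumerate}
We have $h_{k+1}\le\eps^{-8}h_k/K$ and $\eps^{-10L}\le m^{1/10}$. At most $L$ switches of levels $<k$ close during a call. So the errors in~\eqref{eq_one}, summed over at most $M_k$ moves of a call, are bounded by
\begin{equation}\label{eq_err}
3\xi M_k+2L\Theta\le3\eps^{-1}m^{-1/4+1/10}h+200L\omega h=o(h).
\end{equation}

\paragraph{Step 3: tours.} Assume that calls exist at level $k$. Suppose that~\eqref{eq_idle} holds and that level $k$ is parked with $\|\bu\|^2/\rho^2\in[0.8,1.2]$. A \emph{tour} of level $k$ consists of three \emph{laps}, with $i=2,3,2$ in this order. In a lap, let $i'$ be the other element of $\{2,3\}$. Write $(u_1,u_i)=\varrho(\cos\vartheta,\sin\vartheta)$, with $\vartheta$ starting near $0$.
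\begin{itemize}
\item A \emph{stride} calls the switch of bank $i$ with $\vartheta_j-\vartheta\in[2\pi/K,4\pi/K)$ modulo $2\pi$, and then calls axis $i'$.
\item The lap makes strides until $\vartheta\ge2\pi$, and ends by calling axes $i$ and $i'$.
\item The second and third laps pause after the first stride with $\vartheta\ge\pi/2$. There they call axes $1$ and $i'$. Then, while bank $i'$ has a switch $j$ with $|Z_j|\ge K+1$, they perform a \emph{cleaning round}, which calls $j$, axis $1$ and axis $i'$.
\end{itemize}
We check by induction along the tour that $\varrho/\rho\in[0.85,1.15]$ and $\Phi\le36K$ between calls. The same estimates show that $|\ell_j|\le5h$ at each call.

In a stride, $\bn_j\cdot\bu=\varrho\sin(\vartheta-\vartheta_j)$, so~\eqref{eq_safe} gives $-\ell_j\in[0.8h,2.4h]$. By (a), the stride leaves $|u_{i'}|\le\eps^2h$, and
\begin{equation}\label{eq_stride}
\Delta\bu=l\,(-\sin\vartheta\,\be_1+\cos\vartheta\,\be_i)+O(\eps^2h),\qquad l\in[0.8h,2.4h].
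\end{equation}
It increases $\vartheta$ by between $\frac23$ and $3$ times $2\pi/K$, changes $\varrho$ by $O(\eps^2h)$, and adds at most $2.5$ to $\Phi$. A lap therefore has at most $2K$ strides. The ten axis calls at the pauses and the ends of the laps have $|\ell_j|\le4h$. In total, the calls outside cleaning rounds add at most $16K$ to $\Phi$.

Before each cleaning round, $|u_1|,|u_{i'}|\le2\eps^2h$. So $|\bn_j\cdot\bu|\le3\eps^2h$ on all of bank $i'$. If $|Z_j|\ge K+1$, then $\ell_j$ has the sign of $Z_j$ and $\eps/2\le|\ell_j|/h\le1$. By (a), the round lowers $\Phi$ by at least $\eps/2-3\eps^2\ge\eps/3$. Hence the tour has at most $108K/\eps$ rounds. Each changes $u_i$ by at most $3\eps^2h$, and changes the contribution of bank $i$ to $\Phi$ by at most $3\eps^2$.

It follows that $\varrho$ stays within $O(\eps\rho)$ of the initial $\|\bu\|$, which closes the induction. A bank contributes at most $K$ to $\Phi$ just after it has been cleaned. So at the end $\Phi\le2K+16K+O(\eps K)\le20K$, and level $k$ is parked. The tour makes at most $\eps^{-2}K/2$ calls. None of this depends on the marks in levels $<k$, which may also be changed between calls.

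\paragraph{Step 4: phases.} A call of level $k$ will consist of one or two phases. A \emph{phase for $(j,\ell^*)$} is a stretch of moves in which no switch of level $k$ other than $j$ takes part. We require that $\ell_j$ starts at a value $\ell$ with $|\ell^*-\ell|\le5h$, stays within $\eps^4h$ of the segment from $\ell$ to $\ell^*$, and ends within $\eps^4h$ of $\ell^*$.

By~\eqref{eq_one}, move $t$ changes $\ell_j$ by $g_td_t$ plus an error, where $d_t=\bq_j\cdot\Pi\bq_j=1+O(\eps^4)$. The sequence $d_t$ is monotone, because the chain in levels $<k$ only grows. Let $Y_t$ be the sum of the $g$'s since the start of the phase. Summation by parts and~\eqref{eq_err} give
\[
Y_t=\ell_j(t)-\ell+O(\eps^4h).
\]
Let $\alpha_0$ be the value of $\alpha$ in the first move of the call. A second summation by parts shows that the changes since the start of the phase are
\begin{equation}\label{eq_phase}
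\Delta\bu=Y_t\bm R_{\alpha_0}\bn_j+O\big(h(\chi_1-\chi_0)\big)+o(h),\qquad\Delta\bz=\gamma Y_t\bm\iota_j+o(h).
\end{equation}

\paragraph{Step 5: construction of the calls.} For $k=L$, repeat the move with switch $j$ exactly $\lfloor M_L\rfloor$ times. Here $g_t=-\omega'\ell_j$, so each move multiplies $\ell_j$ by $1-\omega'd_t$, up to errors of total size $o(h)$. The moves are legal, and finally $|\ell_j|\le5he^{-1/(2\eps)}+o(h)$. They form a phase for $(j,0)$.

Let $k<L$, and mark quantities of level $k+1$ with a tilde. Thus $\lambda\tilde\rho=\eps^{-5}h$ and $\tilde h\le\eps^{-8}h/K$. We first realize a phase for $(j,\ell^*)$ when $|\ell|,|\ell^*|\le3\eps^{-4}h$, $|\ell^*-\ell|\le5h$ and $\ell\ell^*\ge0$. Run one tour of level $k+1$. In its first lap, arm $j$ at the start if $\ell^*\le\ell$, and otherwise after the first stride with $\tilde\vartheta\ge\pi$. Release $j$ after the first stride at whose end $j$ is closed and $\ell_j$ has reached or passed $\ell^*$.

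While $j$ is not closed, $\ell_j$ is constant up to $o(h)$. In the half lap after arming, $\tilde u_1$ travels between values above $0.8\tilde\rho$ and below $-0.8\tilde\rho$. If $j$ never closed, $\bp_j\cdot\bv=\ell_j-\lambda\tilde u_1$ would change sign. By~\eqref{eq_catch} it cannot do so without entering $[-\Theta,\Theta]$, so $j$ closes. From then on $\ell_j=\lambda\tilde u_1+o(h)$. While $|\tilde u_1|\le\tilde\rho/10$, each further stride moves $\tilde u_1$ in the required direction by at least $\tilde h/2$, by~\eqref{eq_stride}. Within a stride, $\tilde u_1$ varies by $O(\tilde h)$, by (b). Hence $j$ is released in the same half lap, and we obtain a phase, with tolerance $O(\tilde h)\le\eps^4h$.

Now sum (c) over the calls of this tour. The value $\tilde\chi$ is zero when $j$ is not closed. While $j$ is closed it is nondecreasing and lies in $[\lambda^2/2,2\lambda^2]$. The error terms therefore total $O_\eps(K\tilde h^2+\tilde\rho\tilde h)=O_\eps(h^2/K)$. At the same cost we may discard the stride in which $j$ closes, and freeze $\tilde\chi$ within each later stride. This gives
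\[
\Delta\|\tilde\bu\|^2=-\sum_{\text{strides with $j$ closed}}\frac{\tilde\chi}{\lambda^2}\,\Delta(\ell_j^2)+O_\eps(h^2/K).
\]
Along these strides $\ell_j$ moves monotonically from $\ell+O(\tilde h)$ to $\ell^*+O(\tilde h)$. Since $\ell\ell^*\ge0$,
\begin{equation}\label{eq_battery}
\Delta\|\tilde\bu\|^2=w\,(\ell^2-\ell^{*2})+O_\eps(h^2/K)\qquad\text{for some }w\in[1/2,2].
\end{equation}

The call of $j$ consists of two such phases. The first is for $(j,0)$. It changes $\|\tilde\bu\|^2$ by at most $51h^2=51\eps^{14}\tilde\rho^2$, so level $k+1$ can start another tour.

For the second phase, choose a bank switch $j'$ of level $k$ with $\ell_{j'}\in[\eps^{-4}h,2\eps^{-4}h]$. One exists. Indeed, level $k$ has moved by at most $6h$, by~\eqref{eq_phase}, so one of $(u_1,u_2)$ and $(u_1,u_3)$ has norm at least $\rho/3$. Around the corresponding bank, $\ell_{j'}$ runs from below $0$ to above $\rho/4$ in increments of at most $3h$. Perform a phase for $(j',\ell_{j'}\pm\eps^3h)$, with the plus sign exactly when $\|\tilde\bu\|>\tilde\rho$. By~\eqref{eq_battery}, this moves $\|\tilde\bu\|^2$ in the direction of $\tilde\rho^2$ by between $0.9h^2/\eps$ and $9h^2/\eps$. At the end,
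\[
\big|\|\tilde\bu\|^2-\tilde\rho^2\big|\le\max\{0.1\tilde\rho^2+51h^2-0.9h^2/\eps,\;9h^2/\eps\}\le0.1\tilde\rho^2 .
\]
So level $k+1$ is ready, and~\eqref{eq_idle} is restored. The two tours use at most $\eps^{-2}KM_{k+1}=M_k$ moves.

It remains to check (a)--(c), for any $k\le L$. The first phase ends with $Y=-\ell+O(\eps^4h)$. The second, if present, has $|Y'_t|\le2\eps^3h$ throughout. Since $\bm R_{\alpha_0}=\bm I+O(\eps^4)$ and $\chi_1=O(\eps^4)$, \eqref{eq_phase} gives (a) and the first part of (b).

During the call $\Pi$ takes at most $k$ values, each on an interval of time. So~\eqref{eq_one} bounds the displacement of levels $<k$ by $O(kh)$. Each level $k'>k$ is always within $6h_{k'}$ of a safe position, so it has norm at most $3\rho_{k'}$. These norms add up to $O_\eps(h)$, which completes (b).

For (c), note that $\|\bu\|^2+\chi_0u_1^2=\bu^\top\bm R_{\alpha_0}^{-1}\bu$. By~\eqref{eq_phase} this form changes by
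\[
2Y\,\bn_j\cdot\bu+2Y'\,\bn_{j'}\cdot\bu+O\big(h^2+\rho h(\chi_1-\chi_0)\big)+o(\rho h),
\]
where $\bu$ is the initial value. Here $|\bn_j\cdot\bu|\le6h$, $|\bn_{j'}\cdot\bu|\le3\eps^{-4}h$ and $o(\rho h)=o(h^2)$. This proves (c). The constants obtained in (b) and (c) do not depend on those at level $k+1$, so one choice of $K$ serves all levels.

\paragraph{Step 6: the tour of level 1.} This is the tour in the lemma. Part (i) follows from the number of calls, from $h_k\le(\eps^{-8}/K)^k\rho_1$, and from the choices of $K$ and $L$. Part (ii) follows from Step~3 and~\eqref{eq_safe}, because level $0$ equals $\lambda u_1+O(\xi)$ and levels $\ge2$ have norm $O(\rho_2)$.

For (iii) we refine Riemann sums, in the manner of Young~\cite{young}. The calls of each level $k$ partition the tour. Let $\cA_k$ be the sum over these calls of the initial value of $\bo_1\cdot\bv$ times $\Delta\bv$. By (b),
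\[
\|\cA_{k+1}-\cA_k\|\le(\eps^{-2}K)^{k+1}\,O_\eps(k^2h_kh_{k+1})\le O_\eps(k^2)\,(\eps^{-18}/K)^k\rho_1^2 .
\]
Likewise $\|\cA-\cA_L\|\le M\cdot O_\eps(L^2\omega h_L^2)=o(\rho_1^2)$. Hence $\cA=\cA_1+O_\eps(\rho_1^2/K)$. By (b) again, $\|\cA_1\|=O_\eps(\rho_1^2)$.

Finally consider $\bo'\cdot\cA_1=\sum u_1\Delta u_2$. By~\eqref{eq_stride}, a stride with $i=2$ contributes $\varrho^2\cos^2\vartheta\,\Delta\vartheta+O(\eps^2\rho_1h_1)$. A stride with $i=3$ contributes $O(\eps^2\rho_1h_1)$. A cleaning round contributes $O(h_1^2)$, and each of the ten other calls contributes $O(\rho_1h_1)$. Two laps have $i=2$, so the total is $2\pi\|\bu\|^2+O(\eps)\rho_1^2\ge5\rho_1^2$, where $\bu$ is the initial value. \qed

\subsection{Proof for Lemma~\ref{lem_net}}
We use induction on time. While $\phi$ is affine on the controls, a step is
\[
\Delta\bm A=\frac{\bc\bw^\top}{\sqrt m},\qquad\Delta\bc=\frac{\bm A\bw+w_\circ\bm1}{\sqrt m},\qquad\text{with }\|\hat\bw\|^2\le\Delta D .
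\]
After centering, this reads $\Delta\bm B=\bm B\bm X$, where
\[
\bm X=\frac1{\sqrt m}\begin{pmatrix}\bm0&\bw\\\bw^\top&0\end{pmatrix}.
\]
Let $\bm J=\mathrm{diag}(\bm I_d,-1)$ and $\bm H=\bm B\bm J\bm B^\top$. Since $\bm X\bm J+\bm J\bm X=\bm0$, we have $\Delta\bm H=\bm B\bm X\bm J\bm X\bm B^\top$. Thus $\|\Delta\bm H\|\le2\Delta D/m$ as long as $\|\bm B\|^2\le2$. Write
\[
\bm C=\bm B^\top\bm B=\begin{pmatrix}\bm\Sigma&\bar\bv/\sqrt m\\\bar\bv^\top/\sqrt m&\gamma_c\end{pmatrix},\qquad\bar\bv=\bv-s\bmu,\qquad m\gamma_c=\|\bc\|^2-s^2 .
\]

We claim that $\|\bm C-\bm I\|=O(m^{-0.45})$. The claim at the previous time and $\|\bm X\|\le m^{-0.49}$ give $\|\bm C-\bm I\|\le1/2$. The $d+1$ nonzero eigenvalues of $\bm H$ are those of $\bm C^{1/2}\bm J\bm C^{1/2}$. They start within $O(m^{-0.45})$ of $\pm1$, and by Weyl's inequality they have moved by at most $2D/m$. The off-diagonal block of $\bm C$ has norm at most $m^{-0.45}$, by~\eqref{eq_region}. Deleting it turns $\bm C^{1/2}\bm J\bm C^{1/2}$ into $\mathrm{diag}(\bm\Sigma,-\gamma_c)$, at a cost of $O(m^{-0.45})$. Since $\bm\Sigma$ and $\gamma_c$ are positive, the claim follows, with a constant that does not depend on time.

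Next, $\bm B=\bm B(0)\bm T$ for a square matrix $\bm T$, and the claim gives $\|\bm T\|\le2$. So the rows of $\bm B$ have at most doubled in norm, and the rows of $\bm A$ are within $O(\sqrt N)$ of $\bmu$. Controls have norm at most $2\tau$, so the arguments of $\phi$ on them are $O(N^{-1/2})$. This closes the induction. Direct calculation gives the first two formulas in~\eqref{eq_dyn} and
\[
\Delta\bv=\bmu\,\Delta s+\Big(\bm\Sigma+\frac{\|\bc\|^2+\hat\bv\cdot\hat\bw}m\bm I\Big)\bw ,
\]
which implies the third.

Let $-\lambda_-$ be the negative eigenvalue of $\bm H$, so that $\lambda_-=1+o(1)$. The matrix $\bm C+\lambda_-\bm J$ is singular. Taking its Schur complement gives the identity
\[
E:=\|\bc\|^2-m\lambda_-=s^2+\bar\bv^\top(\bm\Sigma+\lambda_-\bm I)^{-1}\bar\bv .
\]
Thus $E$ has the stated form. By Weyl's inequality, $m|\Delta\lambda_-|\le2\Delta D$. The output is linear in $\bc$ and the labels of the controls vanish, so
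\[
\Delta\|\bc\|^2=-\frac{4\eta_t}b\sum_{i\in\cI_t}r_i^2+\|\Delta\bc\|^2=O(\Delta D).
\]
Hence $|\Delta E|=O(\Delta D)$. \qed

\subsection{Proof for Lemma~\ref{lem_sim}}
Let $\bm\Gamma=(1,\bmu)(1,\bmu)^\top+\mathrm{diag}(0,2\bm I)$, with $\bmu$ frozen at its initial value. Its eigenvalues lie in $[1/\poly,\poly]$, and $|\hat\bx_i^\top\bm\Gamma\hat\bx_{i'}|\le1/2$ for all controls. As long as~\eqref{eq_region} holds and $\bmu$ has moved by at most $m^{-1/2}$, \eqref{eq_dyn} gives
\begin{equation}\label{eq_lin}
\Delta\hat\bv=\bm\Gamma\hat\bw+O(m^{-2/5}\|\hat\bw\|).
\end{equation}
The bounds below on $\sum\|\hat\bw\|$ and $\Delta D$ hold for all partial sums. They show by induction that both provisos persist.

\paragraph{Relaxing $U$.} Let $U^+$ consist of the samples of $U$, the anchor and the padding samples. Repeatedly choose a batch $\cI\subseteq U^+$ that contains a largest residual in $U^+$. Stop when all these residuals are at most $\varsigma$ in absolute value.

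Let $\br$ be their vector, and let $\br_\cI$ be $\br$ with the entries outside $\cI$ set to zero. By~\eqref{eq_indep}, the matrix $\bm M=(\hat\bx_i^\top\bm\Gamma\hat\bx_{i'})_{i,i'\in U^+}$ has eigenvalues in $[1/\poly,N]$. By~\eqref{eq_lin}, the quantity $V=\br^\top\bm M^{-1}\br$ satisfies
\[
\Delta V\le-\frac{4\eta_t}b\|\br_\cI\|^2+\frac{4\eta_t^2}{b^2}\br_\cI^\top\bm M\br_\cI+\eta_t\,\poly\cdot m^{-2/5}V\le-\frac{\eta_t}{\poly}V .
\]
We used $\br_\cI^\top\bm M\br_\cI\le b\|\br_\cI\|^2$ and $\|\br_\cI\|^2\ge\|\br\|^2/N$. So if the initial residual vector is $\br_0$,
\begin{equation}\label{eq_relax}
\sum\|\hat\bw\|\le\poly\cdot\|\br_0\|,\qquad\Delta D\le\poly\cdot\|\br_0\|^2,\qquad\sum\eta_t\le\poly\cdot\log(1/\varsigma).
\end{equation}
This holds from any regular state, settled or not, and also with any smaller tolerance in place of $\varsigma$. Note that $\log(1/\varsigma)\le\poly$.

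\paragraph{Pushing $j$.} Before relaxing $U$, repeat a batch made of $j$ and $b-1$ padding samples until the step sizes add up to a number in $[1/10,1/5]$. Initially $r_j=\tau\bp_j\cdot\bv+O(\varsigma)$, and the other residuals in the batch are at most $\varsigma$. A step changes each of them by at most $2\eta_t$ times their maximum. Since $e^{2/5}-1<1/2$, the residual $r_j$ stays between $\frac12$ and $\frac32$ times the initial $\tau\bp_j\cdot\bv$, up to $O(\varsigma)$.

Write $\bw=w_\circ\bo_1/m+\bw'$, where $\bw'$ is a combination of the vectors $\bp_i$ of the batch. Then the coefficient of $\bp_j$ in $2\sum\bw'$ is
\[
-\frac{4\tau}b\sum\eta_tr_j=-\omega'\,\bp_j\cdot\bv+O(\varsigma),\qquad\omega'\in[\omega,6\omega].
\]

\paragraph{The outcome.} Over the push and the relaxation together, $\sum\|\hat\bw\|\le\poly\cdot\bar r$ and $\Delta D\le\poly\cdot\bar r^2$. The residual of the anchor is $\beta(s+\bo_1\cdot\bv/m)$, so at both ends
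\begin{equation}\label{eq_anchor}
s=-\bo_1\cdot\bv/m+O(\varsigma/\beta).
\end{equation}
The net change of $s$ is therefore at most $\poly\cdot\bar r/m$. As $\bmu$ moves by at most $m^{-1/2}$, the terms $\bmu\,\Delta s$ in~\eqref{eq_dyn} add up to $O(\poly\cdot m^{-1/2}\bar r)$. Hence
\begin{equation}\label{eq_sum}
\bv'-\bv=2\sum\bw+O(m^{-1/3}\bar r)=2\sum\bw'+O(m^{-1/3}\bar r).
\end{equation}
Up to this error, $\bv'$ differs from $\bv-\omega'(\bp_j\cdot\bv)\bp_j$ by a combination of the $\bp_i$, $i\in U$, and of padding vectors. The padding coordinates are at most $2\varsigma/\tau$ at both ends. Also $|\bp_i\cdot\bv'|\le2\varsigma/\tau$ for $i\in U$, so $\|\bv'-\Pi_U\bv'\|\le\poly\cdot\varsigma$. Applying $\Pi_U$ gives the formula for $\bv'$.

By~\eqref{eq_anchor}, $s$ stays within $\poly\cdot\bar r$ of the initial value of $-\bo_1\cdot\bv/m$. Summing $\Delta\bmu=s\bw/m$ and using~\eqref{eq_sum} gives the formula for $\Delta\bmu$. Omitting the push gives the case $\omega'=0$. \qed

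\subsection{Proof for Lemma~\ref{lem_start}}
Choose the sign of $\bc$ so that $\bo_0\cdot\bv\ge1/N$. First relax all switches of levels $\ge1$. Their vectors span these levels and are orthogonal to $\bo_0$. By~\eqref{eq_relax}, $\|\bmu\|$ stays at most $\poly/\sqrt m$. So~\eqref{eq_dyn} shows that $\bo_0\cdot\bv$ changes by $o(1/N)$. We reach a settled state with $\bv=v_0\bo_0+O(\poly\cdot\varsigma)$ and $v_0\in[1/(2N),2N]$.

Next apply Lemma~\ref{lem_sim} with $U$ the switch of level $0$ and no push. This gives
\[
\bv=\rho_1(\lambda\bo_0+\bo_1)+O(m^{-1/3}v_0),\qquad\rho_1:=\frac{\lambda v_0}{1+\lambda^2}\in[N^{-2},N].
\]

For $k=1,\dots,L-1$ we now perform the following stage. At its start, the levels $\ge k$ together are within $m^{-1/4}\rho_k$ of $(1+o(1))\rho_k\bo_k$. Relax the switch of level $0$ and all switches of levels $>k$. This moves $\bv$ by $o(\rho_k)$ and reduces the levels $>k$ to $O(\poly\cdot\varsigma)$. Then apply Lemma~\ref{lem_sim} repeatedly, with $U$ the switch of level $0$, $\bp_j=\bo_k-\lambda\bo_{k+1}$ and $\bar r=2\rho_k$, until $\bo_{k+1}\cdot\bv\ge\rho_{k+1}$.

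Up to its error, each application adds $\lambda\omega'\bp_j\cdot\bv$ to $\bo_{k+1}\cdot\bv$, and takes at most $1/\lambda$ times as much from $\bo_k\cdot\bv$. The latter therefore drops by at most $2\rho_{k+1}/\lambda\le\eps\rho_k$ in total, and $\bp_j\cdot\bv$ stays in $[\rho_k/2,2\rho_k]$. There are at most $1/\omega$ applications. Their errors add up to $O(\omega^{-1}m^{-1/3}\rho_k)=o(m^{-1/4}\rho_{k+1})$, and the overshoot is $o(\rho_{k+1})$. So the next stage can start.

All later stages change level $k$ by $o(\rho_k)=o(h_k)$ in total, because the $\rho_k$ decrease geometrically. Thus $\bv$ is ready at the end. Lemma~\ref{lem_sim} was used at most $\poly$ times, which gives the bounds on $\bmu$, $D$ and the step sizes. In particular, every state at which it was used was regular. \qed

\subsection{Proof for Theorem~\ref{thm_lower}}\label{app_thm_lower}
Start from the state of Lemma~\ref{lem_start}, and perform $J=\lceil m^2N/\rho_1^2\rceil\le m^3$ tours. Each move is carried out by Lemma~\ref{lem_sim} with $\bar r=6h_L$. This is allowed because $h_L\ge K^{-L}N^{-2}\ge m\varsigma$, and the error $O(m^{-1/3}h_L)$ is at most $\xi$.

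By Lemma~\ref{lem_tour}(i), a tour has $M\xi=o(\rho_1)$ and $M\cdot\poly\cdot h_L^2\le m^{-8}\rho_1^2$. Summing the estimates of Lemma~\ref{lem_sim} over one tour therefore gives
\begin{equation}\label{eq_pertour}
\Delta D\le m^{-8}\rho_1^2,\qquad\Delta\bmu=-\frac{\cA+o(\rho_1^2)}{2m^2}.
\end{equation}
Within a tour $\bmu$ moves by $o(1)$. So between moves we always have $\|\bmu\|=O_\eps(N)$, $\|\hat\bv\|=O(N)$ and $D\le\poly$, and the state is regular.

We must check that each tour can start. By Lemma~\ref{lem_net} and~\eqref{eq_pertour}, $E$ changes by $O(m^{-5}\rho_1^2)$ over all preceding tours. Between tours, \eqref{eq_anchor} gives $E=(\frac12+o(1))\|\bv\|^2$. Hence $\|\bv\|^2$ is $1+o(1)$ times its value before the first tour. By Lemmas~\ref{lem_tour}(ii) and~\ref{lem_start}, level $1$ has $\|\bu\|^2=(1+O(\eps))\rho_1^2$, and so $\bv$ is ready.

After the last tour, \eqref{eq_pertour} and Lemma~\ref{lem_tour}(iii) give $\bo'\cdot\bmu\le-3N/2$. Now relax all controls, with tolerance $N^{-N^2}$. By~\eqref{eq_relax}, this takes total step size $\poly$ and moves $\bmu$ by $o(1)$. Call the resulting time $t_*$ and the resulting point $\bth_*$.

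The coefficients of the coordinates $\be_i^*$ have never been updated. By Lemma~\ref{lem_net}, every argument of $\phi$ on every target is at most $-N+O(\sqrt N)$, throughout the unit ball around $\bth_*$. On this ball the output and its gradient vanish on all targets. So $\cL\ge1/2$ there, and any batch acts only through its controls.

On the same ball $\phi$ is affine on the controls, and their gradients are $1$-Lipschitz. At $\bth_*$, the Gram matrix of these gradients has entries $\hat\bx_i^\top\bm\Gamma'\hat\bx_{i'}$, where
\[
\bm\Gamma'=(1,\bmu)(1,\bmu)^\top+\mathrm{diag}\big(0,\bm\Sigma+m^{-1}\|\bc\|^2\bm I\big).
\]
So the gradients have norm at most $1$, and $\sigma_0\ge1/\poly$ by~\eqref{eq_indep}. Consequently $\Lambda\le\poly^N$. Apply Lemma~\ref{lem_stable} to the controls, with $R=4\Lambda\|\br(\bth_*)\|/\sqrt{\sigma_0}=N^{-N^2+O(N)}$. Its hypothesis holds, and every SGD step has weights of sum at most $2\eta_t\le1$. So no sequence of later batches leaves the unit ball, and $\cL(t)\ge1/2$ for all $t\ge t_*$. The last two paragraphs apply equally to either sign of $\bc$.

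The prescribed batches are drawn with probability $\binom Nb^{-t_*}\ge2^{-Nt_*}>0$. Finally,
\[
\sum_{t<t_*}\eta_t\le\poly\cdot m^3(\eps^{-2}K)^L\le m^{C-1}
\]
if $C$ is large in terms of $\eps$ and $K$. For a constant step size this gives $Nt_*\le m^C/\eta$. \qed

\section{Proofs for Section~\ref{sec_upper}}\label{app_upper}

\subsection{Proof for Lemma~\ref{lem_path}}
By rescaling we may assume $\|\bg_i\|=1$. Write $r_i=\bg_i\cdot\by$. For $S\subseteq[N]$, let $\Pi_S$ project onto $\{\bg_i:i\in S\}^\perp$, and put
\[
d_S=\|\by-\Pi_S\by\|,\qquad e_S=\min_{j\notin S}|\bg_j\cdot\Pi_S\by|,\qquad B_S=\prod_{j\in S}\frac{12}{\zeta_j}.
\]
For $j\notin S$ we have
\begin{equation}\label{eq_add}
d_{S\cup\{j\}}^2\le d_S^2+(\bg_j\cdot\Pi_S\by)^2/\zeta_j^2 .
\end{equation}
Call a nonempty proper subset $S$ \emph{isolated} if $d_S<e_S/2$. In that case $|r_i|\le d_S<e_S-d_S\le|r_j|$ for $i\in S$ and $j\notin S$. So the isolated sets are nested. Define the continuous function
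\[
V(\by)=\Lambda\|\by\|-\sum_{\emptyset\ne S\ne[N]}B_S\,(e_S/2-d_S)_+ .
\]
The weights of the isolated sets add up to at most $\Lambda/11$, so $0\le V\le\Lambda\|\by\|$.

Move $\by$ at unit speed in the direction $-\mathrm{sign}(r_i)\bg_i$ until $r_i=0$. All functions above are semialgebraic. So the segment splits into finitely many intervals on which they are smooth and the family of isolated sets is constant. On such an interval, let $S$ be the largest isolated set without $i$, or $\emptyset$ if there is none. Let $S'$ be the smallest isolated set with $i$, or $[N]$ if there is none. We claim that
\begin{equation}\label{eq_cluster}
d_{S'}\le|r_i|\prod_{j\in S'\setminus S}\frac3{\zeta_j}.
\end{equation}
Start from $T=S\cup\{i\}$. Since $d_S\le|r_i|$, \eqref{eq_add} gives $d_T\le3|r_i|/\zeta_i$. While $T\ne S'$, the set $T$ is not isolated, so some $j\notin T$ has $|\bg_j\cdot\Pi_T\by|\le2d_T$. If $j\notin S'$, then $d_{S'}<|r_j|\le3d_T$, and~\eqref{eq_cluster} follows. Otherwise add $j$ to $T$, which multiplies $d_T$ by at most $3/\zeta_j$, and continue. This proves the claim.

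For a set $T$ that contains $i$, the value $e_T$ is constant and $d_T$ has derivative $-|r_i|/d_T$. So the terms of $V$ for such sets do not increase; this includes $\Lambda\|\by\|=B_{[N]}d_{[N]}$. By~\eqref{eq_cluster}, the term of $S'$ has derivative at most $-4B_S$. The isolated sets without $i$ contribute at most $\frac32\cdot\frac{12}{11}B_S\le2B_S$. Hence $V$ decreases at rate at least $1$. It follows that every sequence of projections onto the hyperplanes $\bg_i^\perp$, started at $\by$, has length at most $\Lambda\|\by\|$.

Let $W(\by)$ be the supremum of these lengths. Each length is a sum of absolute values of linear functions of $\by$, so $W$ is a seminorm. By definition $W(\by-r_i\bg_i)\le W(\by)-|r_i|$. The point in the lemma is a convex combination of $\by$ and these projections, so the stated inequality follows from the convexity of $W$. \qed

\subsection{Proof for Lemma~\ref{lem_stable}}
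Let $\by=\by(\bth)$ be the vector in the span of the $\bg_i$ with $\bg_i\cdot\by=r_i(\bth)$ for all $i$. Then $\|\by\|\le\|\br\|/\sqrt{\sigma_0}$. Suppose more generally that, for some $\epsilon\le1$,
\begin{equation}\label{eq_pert}
\|\nabla r_i-\bg_i\|\le\frac\epsilon3\sqrt{\sigma_0/N}\qquad\text{on the ball, for all }i .
\end{equation}
Consider a step from a point of the ball, and put $l=\sum_i\alpha_i|r_i|\|\bg_i\|$. Since $\|\bg_i\|\ge\sqrt{\sigma_0}$, the step is within $\epsilon l/3$ of $-\sum_i\alpha_ir_i\bg_i$. In particular $\|\Delta\bth\|\le2l$. If the step also ends in the ball, then $|\Delta r_j-\bg_j\cdot\Delta\bth|\le\frac23\epsilon l\sqrt{\sigma_0/N}$ for every $j$. Therefore
\begin{equation}\label{eq_ystep}
\Delta\by=-\sum_i\alpha_ir_i\bg_i+\be,\qquad\|\be\|\le\epsilon l .
\end{equation}

Now take $\epsilon=1/(2\Lambda)$, and write $W_t=W(\by(\bth_t))$. Lemma~\ref{lem_path} gives $l\le W_t$, and it gives $W_{t+1}\le W_t-l/2$ for a step that ends in the ball. We show by induction that $\|\bth_t-\bth_0\|\le4(W_0-W_t)$. If this holds at time $t$, then $\|\bth_{t+1}-\bth_0\|\le4(W_0-W_t)+2l\le4W_0\le R$. So the step ends in the ball, and $2l\le4(W_t-W_{t+1})$. \qed

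\subsection{Proof for Theorem~\ref{thm_upper}}\label{app_thm_upper}
In this proof the exponents in $Q^{O(1)}$ may depend on the bound in Assumption~\ref{as2}.

\paragraph{Initialization.} With probability at least $1-\delta$, the parameter vector of each neuron has norm at most $Q^{O(1)}$, and
\[
\|\br(0)\|\le Q^{O(1)},\qquad\|\bG(0)-\bG^\infty\|\le\smin/8 .
\]
The first statement is a Gaussian tail bound. The second holds because the outputs are centered Gaussian given $\ba$. For the third, each entry of $\bG(0)$ is an average of $m$ independent terms, each bounded by $Q^{O(1)}$ times a fixed polynomial in the norm of one neuron. Truncate at norm $Q^{O(1)}$, and apply Hoeffding's inequality and a union bound.

Thus $\frac78\bG^\infty\preceq\bG(0)\preceq\frac98\bG^\infty$. For $\bg_i=\nabla r_i(\bth(0))$ this gives
\[
\sigma_0\ge\tfrac78N\smin,\qquad\|\bg_i\|^2\le\tfrac98g_{\max}\le Q^{O(1)},\qquad\Lambda\le\big(144\cdot\tfrac97\kappa\big)^{N/2}\le(200\kappa)^{N/2}.
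\]
SGD uses the weights $\alpha_i=\frac{2\eta}b\bm1_{i\in\cI}$. They satisfy the condition of Lemma~\ref{lem_path}, and $l\le3\eta g_{\max}\|\by\|$.

\paragraph{The ball.} Let $R=Q^{C_2}P$ with a large constant $C_2$, and let $\varkappa=\min\{1,\smin\}/(4N)$. The Hessian of $r_i$ is block diagonal over the neurons, and each block grows at most linearly in the outer coefficients of its neuron. On the ball of radius $R$ around $\bth(0)$, its norm is therefore at most $Q^{O(1)}R/\sqrt m$. Since $m\ge Q^{C'}P^6$, a large $C'$ makes~\eqref{eq_pert} hold with
\[
\epsilon\le\frac1{2P}\qquad\text{and}\qquad3g_{\max}\epsilon\le\epsilon_1:=\frac\varkappa{8NP}.
\]
Let $\cE_t$ be the event that the iterates up to time $t$ lie in the ball, and let $\cE=\bigcap_t\cE_t$. On $\cE_{t+1}$, \eqref{eq_ystep} and the Cauchy--Schwarz inequality give $\by_{t+1}=\by'+\be$ with
\begin{equation}\label{eq_desc}
\|\by'\|^2\le\|\by_t\|^2-\frac{2\eta}b\sum_{i\in\cI_t}r_i^2,\qquad\|\be\|\le\eta\epsilon_1\|\by_t\| .
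\end{equation}

\paragraph{The rate.} Each index lies in $\cI_t$ with probability $b/N$, and $\|\br\|^2\ge\frac78N\smin\|\by\|^2$. Hence
\[
\E\big[\|\by_{t+1}\|^2\bm1_{\cE_{t+1}}\big]\le\big(1-\tfrac74\eta\smin+3\eta\epsilon_1\big)\,\E\big[\|\by_t\|^2\bm1_{\cE_t}\big]\le(1-\eta\smin)\,\E\big[\|\by_t\|^2\bm1_{\cE_t}\big].
\]
Since $\cL(t)\le\frac98g_{\max}\|\by_t\|^2$ and $\|\by_0\|^2\le\frac87\cL(0)/\smin$, we obtain~\eqref{eq_rate}.

\paragraph{The probability of $\cE$.} If $P=(200\kappa)^{N/2}$, then $P\ge\Lambda$, and Lemma~\ref{lem_stable} shows that $\cE$ contains every sequence of batches.

Otherwise put $p=P/\eta\ge1$. With probability at least $1/N$ the batch contains a largest residual. In that case~\eqref{eq_desc} gives $\|\by_{t+1}\|\le(1-\eta\varkappa)\|\by_t\|$ on $\cE_{t+1}$. In any case $\|\by_{t+1}\|\le(1+\eta\epsilon_1)\|\by_t\|$ on $\cE_{t+1}$. So each step multiplies $\E[\|\by_t\|^p\bm1_{\cE_t}]$ by at most
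\[
\Big(1-\frac1N\Big)e^{P\epsilon_1}+\frac1Ne^{-\varkappa}\le1-\frac\varkappa{4N}.
\]
By Minkowski's inequality, the length $\sum_t\|\bth(t+1)-\bth(t)\|\bm1_{\cE_t}$ has $L^p$ norm at most
\[
6\eta g_{\max}\|\by_0\|\sum_{t\ge0}\exp\Big(-\frac{t\eta\varkappa}{4NP}\Big)\le\frac{48g_{\max}NP\|\by_0\|}\varkappa\le\frac Re .
\]
This length exceeds $R$ when $\cE$ fails. By Markov's inequality, that has probability at most $e^{-p}\le\tilde\delta$. \qed

\section{Proof for Section~\ref{sec_pde}}\label{app_pde}
The argument of Appendix~\ref{app_thm_upper} uses only two properties of the sampling: the batches are independent over time, and each index is included with probability $b/N$. Both hold here.

The contribution of a neuron to $\mathcal Df$ is linear in its outer coefficients. It is a polynomial of degree at most two in its inner coefficients, multiplied by derivatives of $b_k\circ\phi$ of order at most two. The estimates at initialization therefore hold by the same arguments. With four bounded derivatives, the Hessian of $r_i$ on the ball has norm at most $Q^{O(1)}R^3/\sqrt m$. So~\eqref{eq_pert} holds with $\epsilon\le Q^{O(1)}R^4/\sqrt m$. This meets both requirements on $\epsilon$ when $m\ge Q^{C'}P^{10}$, and the rest of the proof is unchanged. \qed

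\end{document}
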